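# Quantum-enhanced learning in environments that never return the actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known quantum improvements in the efficiency of reinforcement learning use an oracular variant of the task environment, which hands the actions back to the agent. An ordinary environment keeps the actions and answers with percepts. We ask whether improvements survive in a quantum environment which does the same, and which is classically indistinguishable from the given one at every step. For deterministic epochal environments with a known percept map and an unknown binary reward we show that they do, even if the reward bit is all the agent ever receives. One rewarding sequence among $N$ is found with certainty in $O(\sqrt N\log N)$ epochs. Any algorithm making $Q$ oracle calls can be run in $O(Q\log N)$ epochs, and this overhead is optimal. The resource responsible is the quantum memory of the environment. If it is erased every $k\le\sqrt N$ epochs, reward-only search takes $N/k$ epochs, up to logarithmic factors.

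*Introduction.—* Quantum information processing offers improvements in many branches of machine learning. Reinforcement learning (RL) is a delicate case, because its data come from an interaction with an environment which the learner does not control. A quantum framework for such interactions was given by Dunjko, Taylor and Briegel [1,2]. They obtained a quadratic improvement in learning efficiency by running Grover's search [3] on an oracular variant of the environment.

This variant behaves differently from the environment it replaces: it issues no percepts, and it returns the actions. Therefore either the environment must have a second mode of operation, or the agent must reach into its private registers [2,4]. To our knowledge, later improvements in learning efficiency all use access in which the actions come back. These include exponential separations [5], hybrid agents and their photonic implementation [6,7], and algorithms with a generative model [8]. The reason is given in [1]: an environment which stores the actions destroys the interference between them.

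There is, however, a natural set of environments which need no second mode. The *classical equivalence class* of $E$ consists of all quantum environments that generate the same histories as $E$ when the interaction is recorded. Lemma 4 of [1] shows that every class has a member which permits no improvement. We ask about the other extreme: how useful is the best member of the class?

The hardest case is a *blind* environment, whose only output is the reward. If no sequence is rewarded, it emits a fixed state whatever the agent does, so it has no channel through which to return anything. We show that even a blind environment can match the oracle up to a logarithmic factor, for every problem.

Weaker forms of oracle access have been studied before. In-place oracles [9] consume the query and still admit a quadratic speed-up [10], but their output determines their input. Here an input of $\log N$ bits is answered by one bit. Faulty or dephasing oracles destroy the speed-up [11–13], but they have no memory between calls, which will turn out to be decisive. Distributed search [14,15] uses messages in both directions.

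*Framework.—* As in [1], the agent and the environment act in turns on a communication register, which holds an action or a percept. The *classical tester* copies this register after each move, and two environments are classically equivalent if this tester cannot tell them apart. Testing at all times rules out improvements in learning efficiency [1]. We therefore keep the sporadic tester of [1], which leaves an initial period untested.

We consider deterministic, strictly epochal environments $E_\Lambda$. An epoch consists of $M$ actions $\mathbf a\in X=\mathcal A^M$, and we put $N=|X|\ge2$. The percepts $s_i=f(a_1,\dots,a_i)\in\mathcal S$ are given by a known map $f$, and $s(\mathbf a)$ denotes the last of them. The last percept also carries the reward $\Lambda(\mathbf a)\in\{0,1\}$, and $\Lambda$ is unknown. One may think of a known maze with an unknown goal. The environment is *blind* if $|\mathcal S|=1$, and *single-win* if exactly one sequence is rewarded. The oracle of [1], in controlled form, is

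$$O_\Lambda|z,\mathbf a\rangle=(-1)^{z\Lambda(\mathbf a)}|z,\mathbf a\rangle .$$

An arbitrary member of the class could write the solution into the phases of its percepts. To exclude this, we let the environment consult $\Lambda$ only once per epoch, on the sequence just played, and only to issue the reward. In epoch $t$ it acts on its memory $|m\rangle$ and on the actions as

$$|m\rangle|\mathbf a\rangle\;\mapsto\;\Big(W^t_{s(\mathbf a),\Lambda(\mathbf a)}|m,\mathbf a\rangle\Big)\otimes|s_1,\dots,s_M,\Lambda(\mathbf a)\rangle ,\tag{1}$$

where the isometries $W^t_{s,r}$ do not depend on $\Lambda$. The first factor stays with the environment forever. We call this a *fair realization*. It lies in the classical equivalence class of $E_\Lambda$ for every $\Lambda$. Single channels with a prescribed classical action, and the controlled maps which preserve it, were studied in [16,17].

*An approach to search without returned actions.—* We begin with the setting of the main theorem of [1].

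**Theorem 1.** *There are a fair realization and an agent which, for every single-win $\Lambda$, find the rewarding sequence with certainty in $O(\sqrt N\log N)$ epochs.*

Let $x$ be the rewarding sequence. The joint state is kept in a superposition of an *uninformed* branch, with amplitude $\alpha$, and an *informed* branch, with amplitude $\beta$, in which both parties hold $x$. In the informed branch the agent can be rewarded at will, so there the reward qubit can carry a signal back. One round lowers $\alpha$ by $\Delta\sim\beta/\sqrt N$ as follows.

Step 1: the agent starts to draw a random guess by repeatedly halving a set $H$ of candidates, and communicates each halving through its actions.

Step 2: before each halving, three epochs make the environment forget $x$ in the informed branch, with relative amplitude of order $|H|^{-1/2}$.

Step 3: in that component only the agent knows $x$. It erases this knowledge by turning it into a modulation of the amplitudes of the next halving. This is an isometry because the halving is pairwise independent. The component now interferes with the uninformed branch, where it acts like a fair bet that $x$ survives the halving. The stakes double from one halving to the next.

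Step 4: the remaining candidates are played. On every path which has lost $x$, the bets add up to exactly $-\Delta$. On the other paths the reward reveals $x$, and their amplitude joins the informed branch.

A round takes $O(\log N)$ epochs, and $O(\sqrt N)$ rounds suffice. The environment needs $O(\log^2N)$ qubits of working memory.

*Application to learning and to general algorithms.—* The quantum-enhanced agent of [1] uses the oracle only to obtain $x$. Theorem 1 can replace that step. The improvement in luck-favoring single-win settings then holds, for known $f$, with one environment which is classically equivalent to $E_\Lambda$ throughout. In the same period a classical agent meets a uniformly random $x$ with probability $O(\log N/\sqrt N)$, which is still exponentially small in $M$.

Search also gives access to every other use of the oracle. Once two sequences with different rewards are known, the reward qubit becomes a channel from the environment to the agent in all branches. If such a pair is hard to find, then an algorithm with few calls cannot tell $\Lambda$ from a constant. This leads to the following result.

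**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For every quantum algorithm making $Q\ge1$ calls to $O_\Lambda$ there are a fair realization and an agent which, for every $\Lambda$, reproduce its output distribution within total variation distance $\varepsilon$ in $O(Q\log N)$ epochs. In blind environments the factor $\log N$ cannot be reduced in general.*

Conversely, an epoch of a fair realization can be simulated with one oracle call. Thus the least number of epochs needed for any problem equals its quantum query complexity, up to a factor $O(\log N)$. In particular, Theorem 1 is optimal up to the logarithm [18].

*Scope and limits.—* Our realizations are epochal in their classical behavior, but they carry a quantum state from one epoch to the next. This is necessary. We say that a realization has *span* $k$ if it discards its memory after every $k$-th epoch. An agent *wins in $T$ epochs* if, for every single-win $\Lambda$, epoch $T$ is rewarded with probability at least $1/2$. The memory of the agent is not restricted.

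**Theorem 3.** *Suppose that an agent wins in $T$ epochs against a fair realization of span $k$.*

*(a) If $k=1$, and $N_s$ sequences end in the percept $s$, then*
$$T\ge\frac1{24}\Big(\sum_sN_s^2\Big)^{1/2}\ge\frac{N}{24\sqrt{|\mathcal S|}} .$$

*(b) If the environment is blind, then $T\ge N/(72k)$. For $2\le k\le\sqrt N$, some realization of span $k$ allows $T=O(N\log^2k/k)$.*

So for a fixed percept set, a realization which is fully reset after each epoch gives at most a constant-factor gain. For a blind environment, reaching the quadratic improvement requires coherence over about $\sqrt N$ epochs.

*Conclusions.—* An environment can keep every action, issue exactly its classical percepts, and still support every quantum query algorithm with logarithmic overhead. Its memory, usually regarded as the obstacle to quantum improvements in RL, is what makes this possible. Like the oracles of [1], our realizations are constructed systems, designed together with the agent. We have not treated unknown percept maps or stochastic rewards, and we do not know whether search itself needs the factor $\log N$.

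## Appendix

This Appendix contains the proofs. Section I defines fair realizations and the elementary operations they allow. Sections II, III and IV prove Theorems 1, 2 and 3, respectively. Logarithms are to base 2.

### I. Fair realizations and shared states

**Definition 1.** A *fair realization* consists of spaces $\mathcal H_0=\mathbb C,\mathcal H_1,\mathcal H_2,\dots$ and isometries
$$W^t_{s,r}:\mathcal H_{t-1}\otimes\mathbb C^X\to\mathcal H_t\qquad(s\in\mathcal S,\ r\in\{0,1\}),$$
all independent of $\Lambda$. During epoch $t$ the environment moves each incoming action into a record, and writes the classical percept into the communication register. After writing the last percept and the reward $(s,r)$, it applies $W^t_{s,r}$ to its memory and the record, controlled on that register.

This implements Eq. (1). Under the classical tester the actions are basis states and the percepts are those of $E_\Lambda$, so the realization is classically equivalent to $E_\Lambda$. Internal measurements and discarded systems are included by dilation. Operations of the environment between epochs are absorbed into the $W^t_{s,r}$.

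In our constructions the agent computes the sequence it plays from its own registers. Since $f$ is known, it can erase the raw percepts, leaving only the reward qubit. In Sections I–III the isometries depend only on the reward, and we write $W_0,W_1$. We specify each on an orthonormal set and extend it arbitrarily. Any epoch can carry $\lfloor\log N\rfloor$ classical bits to the environment, with the reward ignored.

For a label $\omega$ we write $|\omega\rangle\!\rangle=|\omega\rangle_A|\omega\rangle_E$ and call the label *shared*. Suppose that both parties know a set $D\subseteq X$ of unrewarded sequences, with $|D|\ge2$, and fix $\mathbf d\in D$.

**Lemma 1.** *The following maps can be implemented coherently.*

*(a) $|\omega\rangle\!\rangle\mapsto|g(\omega)\rangle\!\rangle$ for injective $g$, at no cost.*

*(b) $|z\rangle_A\mapsto|z\rangle\!\rangle$ for $b$-bit strings $z$, in $\lceil b/\lfloor\log|D|\rfloor\rceil$ epochs. At the same cost one can append to $|\omega\rangle\!\rangle$ any known state $\sum_zc_\omega(z)|z\rangle\!\rangle$.*

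*(c) $|\omega\rangle\!\rangle\mapsto|\omega,\Lambda(\mathbf a(\omega))\rangle\!\rangle$ for any known function $\mathbf a(\omega)$, in one epoch.*

*Proof.* For (a), both parties apply $g$. For (b), the agent plays elements of $D$ which encode $z$. The reward is always 0, and $W_0$ decodes the record. (This is coherent communication in the sense of [19].) To append a state, the agent first prepares it locally. For (c), the agent plays $\mathbf a(\omega)$ and keeps the reward, while $W_r|\omega,\mathbf a(\omega)\rangle=|\omega,r\rangle$. ∎

Any protocol can be controlled on a shared label. Branches which need fewer epochs play $\mathbf d$, which the environment erases.

### II. Search for a single rewarding sequence

Let $V=\mathbb F_2^\ell$ and $n=2^\ell\ge4$. Both parties know a list $(\mathbf a_y)_{y\in V}$ of sequences, possibly with repetitions, and exactly one index $x\in V$ has $\Lambda(\mathbf a_x)=1$. In particular, $\mathbf a_x$ occurs only once in the list. We assume $|D|\ge\sqrt n$, so that sharing $O(\ell)$ bits takes $O(1)$ epochs. Each party has a register with basis $V\cup\{\bot\}$, and we put $\mathbf a_\bot=\mathbf d$. The uninformed and informed states are $|\bot\rangle\!\rangle$ and $|x\rangle\!\rangle$.

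#### A. One bet

**Lemma 2.** *Let $H\subseteq V$ have size $m\ge2$, and let $0\le\kappa\le m^{-1/2}$. Let $H'\subseteq H$ be a random set with distribution $P$, described by $O(\ell)$ bits. Suppose that the indicators $I_y=1[y\in H']$, $y\in H$, are pairwise independent with mean $p\in(0,1)$. Then there is a protocol of $O(1)$ epochs, independent of $x$, which maps*

$$|\bot\rangle\!\rangle\mapsto\sum_{H'}\sqrt{P(H')}\;|\bot,H'\rangle\!\rangle$$

*and, if $x\in H$,*

$$|x\rangle\!\rangle\mapsto\sum_{H'}\sqrt{P(H')}\left[\kappa\,\frac{I_x-p}{\sqrt{p(1-p)}}\,|\bot,H'\rangle\!\rangle+\sqrt{1-\kappa^2}\,\frac{I_x}{\sqrt p}\,|x,H'\rangle\!\rangle\right].$$

*Proof.* Let $|u\rangle=m^{-1/2}\sum_{y\in H}|y\rangle$, and choose $\vartheta$ with $\sin2\vartheta=\kappa\sqrt m$. The agent has an additional control qubit, initially $|0\rangle$. In each of the next three epochs the reward is a known function of the agent's registers, and the agent erases it.

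*First epoch.* The agent, holding $y\in H\cup\{\bot\}$, plays $\mathbf a_y$. The environment applies
$$W_0|\bot,\mathbf d\rangle=|u\rangle,\qquad W_1|y,\mathbf a_y\rangle=|y\rangle\quad(y\in H).$$
The two states become $|\bot,0\rangle_A|u\rangle_E$ and $|x,0\rangle_A|x\rangle_E$.

*Second epoch.* Unless it holds $\bot$, the agent applies to its control qubit the involution
$$U=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}.$$
It plays $\mathbf a_y$ if the control is 1, and $\mathbf d$ otherwise. The environment applies
$$W_0|y,\mathbf d\rangle=|y\rangle,\qquad W_1|y,\mathbf a_y\rangle=(1-2|u\rangle\langle u|)|y\rangle\quad(y\in H).$$
After erasing the reward, the agent applies $U$ again unless it holds $\bot$. The uninformed state is unchanged. The informed state becomes

$$|x\rangle_A\Big(|0\rangle|x\rangle_E-\frac{2\sin\vartheta}{\sqrt m}\,(U|1\rangle)\,|u\rangle_E\Big)=\sqrt{1-\kappa^2}\,|x,0\rangle_A|v_x\rangle_E+\kappa\,|x,1\rangle_A|u\rangle_E,$$

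where $|v_y\rangle=\big(|y\rangle-2m^{-1/2}\sin^2\!\vartheta\,|u\rangle\big)/\sqrt{1-\kappa^2}$ is a unit vector.

*Third epoch.* The agent plays $\mathbf a_y$ if the control is 0, and $\mathbf d$ otherwise. The environment applies
$$W_0|u,\mathbf d\rangle=|\bot\rangle,\qquad W_1|v_y,\mathbf a_y\rangle=|y\rangle .$$
Here $y$ ranges over those elements of $H$ whose entry occurs only once in the list, so the vectors $|v_y,\mathbf a_y\rangle$ are orthonormal. The two states are now

$$|\bot,0\rangle_A|\bot\rangle_E\qquad\text{and}\qquad\sqrt{1-\kappa^2}\,|x,0\rangle_A|x\rangle_E+\kappa\,|x,1\rangle_A|\bot\rangle_E .$$

Next, the agent applies the local map

$$\begin{aligned}|\bot,0\rangle&\mapsto|\bot\rangle\sum_{H'}\sqrt{P(H')}\,|H'\rangle,\\ |y,1\rangle&\mapsto|\bot\rangle\sum_{H'}\sqrt{P(H')}\,\frac{I_y-p}{\sqrt{p(1-p)}}\,|H'\rangle,\\ |y,0\rangle&\mapsto|y\rangle\sum_{H'}\sqrt{P(H')}\,\frac{I_y}{\sqrt p}\,|H'\rangle\qquad(y\in H).\end{aligned}$$

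By pairwise independence, the constant 1 and the variables $(I_y-p)/\sqrt{p(1-p)}$ are orthonormal in $L^2(P)$. Hence this map is an isometry. Sharing $H'$ by Lemma 1(b) gives the claim. ∎

#### B. One round

We define a random chain $V=H_\ell\supseteq H_{\ell-1}\supseteq\dots\supseteq H_1$, in which $H_j$ is empty or an affine subspace of dimension $j$. If $H_j$ is empty, so is $H_{j-1}$. Otherwise put $m=2^j$. With probability $1/(m-1)$ let $H_{j-1}$ be empty, and with the remaining probability let it be a uniformly random affine hyperplane of $H_j$.

There are $2(m-1)$ hyperplanes. Of these, $m-1$ contain a given point, and $m/2-1$ contain two given points. One point and two points therefore survive with probabilities

$$p_j=\frac{m-2}{2(m-1)}\qquad\text{and}\qquad\frac{m-2}{m-1}\cdot\frac{m/2-1}{2(m-1)}=p_j^2 .$$

So each step is pairwise independent, and it is described by $j+1$ bits. The distribution $P$ of the chain is invariant under translations of $V$, and

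$$q_j:=\Pr[x\in H_j]=\prod_{i=j+1}^{\ell}p_i=\frac{2^j-1}{n-1}.$$

**Lemma 3.** *Let $\alpha,\beta\ge0$ be known, with $\alpha^2+\beta^2=1$, and let $\Delta=\min\{\alpha,\beta/(2\sqrt n)\}$. A protocol of $O(\ell)$ epochs, independent of $x$, maps*

$$\alpha|\bot\rangle\!\rangle+\beta|x\rangle\!\rangle\;\mapsto\;\big(\alpha'|\bot\rangle\!\rangle+\beta'|x\rangle\!\rangle\big)\otimes|\Gamma_x\rangle,$$

*where $\alpha'=(\alpha-\Delta)\sqrt{1-q_1}$, $\beta'=\sqrt{1-\alpha'^2}$, and $|\Gamma_x\rangle$ is a unit vector.*

*Proof.* Put
$$Z_j=\frac{1[x\in H_j]}{q_j},\qquad\beta_j=\sqrt{\beta^2-\Delta^2(q_j^{-1}-1)}.$$
Since $q_j^{-1}<n$, we have $\beta_j^2\ge3\beta^2/4$. For $j=\ell,\dots,1$ we produce the states

$$|\Psi_j\rangle=\sum_{\omega=(H_\ell,\dots,H_j)}\sqrt{P(\omega)}\,\Big[(\alpha-\Delta+\Delta Z_j)\,|\bot,\omega\rangle\!\rangle+\beta_j\sqrt{Z_j}\,|x,\omega\rangle\!\rangle\Big].\tag{2}$$

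As $Z_\ell=1$, the input is $|\Psi_\ell\rangle$.

To pass from $j\ge2$ to $j-1$, we append the empty set if $H_j$ is empty. Otherwise we apply Lemma 2 to $H_j$ with

$$\kappa_j=\frac{\Delta}{\beta_j}\sqrt{\frac1{q_{j-1}}-\frac1{q_j}}=\frac{\Delta}{\beta_j}\sqrt{\frac{1-p_j}{p_jq_j}},$$

or with $\kappa_j=0$ if $\beta=0$. This value is admissible, because

$$2^j\kappa_j^2=\frac{\Delta^2(n-1)}{\beta_j^2}\cdot\frac{2^j}{2^j-1}\cdot\frac{2^{j-1}}{2^{j-1}-1}\le\frac13\cdot\frac43\cdot2<1 .$$

In the bracket of Eq. (2), the informed coefficient becomes
$$\beta_j\sqrt{Z_j}\,\sqrt{1-\kappa_j^2}\;\frac{I_x}{\sqrt{p_j}}=\beta_{j-1}\sqrt{Z_{j-1}}.$$
If $x\in H_j$, the uninformed coefficient gains

$$\beta_j\sqrt{Z_j}\;\kappa_j\frac{I_x-p_j}{\sqrt{p_j(1-p_j)}}=\frac{\Delta}{q_j}\cdot\frac{I_x-p_j}{p_j}=\Delta(Z_{j-1}-Z_j).$$

If $x\notin H_j$, it gains nothing, and $Z_{j-1}=Z_j=0$. We have thus obtained $|\Psi_{j-1}\rangle$.

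For $y\in V$, let $|\mathrm{in}_y\rangle$ and $|\mathrm{out}_y\rangle$ be the normalized restrictions of $\sum_\omega\sqrt{P(\omega)}|\omega\rangle\!\rangle$ to complete chains with $y\in H_1$ and $y\notin H_1$, respectively. Then

$$|\Psi_1\rangle=\alpha'|\bot\rangle\!\rangle|\mathrm{out}_x\rangle+\big(b\,|\bot\rangle\!\rangle+\beta_1|x\rangle\!\rangle\big)|\mathrm{in}_x\rangle,\qquad b=(\alpha-\Delta+\Delta/q_1)\sqrt{q_1}.$$

By normalization, $b^2+\beta_1^2=\beta'^2>0$.

Using Lemma 1(c), we test both points of $H_1$, playing $\mathbf d$ if $H_1$ is empty. Then we relabel. If both tests fail, we drop their results. If exactly one point $y$ succeeds and the first entry of the label is $w\in\{\bot,y\}$, we replace the whole label by $(y,1[w=y],\omega+y)$, where $\omega+y$ is the translated chain. This relabeling is injective and does not depend on $x$. By translation invariance it gives

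$$\alpha'|\bot\rangle\!\rangle|\mathrm{out}_x\rangle+\beta'|x\rangle\!\rangle|\chi\rangle,\qquad|\chi\rangle=\frac{b\,|0\rangle\!\rangle+\beta_1|1\rangle\!\rangle}{\beta'}\otimes|\mathrm{in}_0\rangle .$$

The state $|\chi\rangle$ does not depend on $x$, so each branch can now create what the other has left over. On the label $\bot$ we append $|\chi\rangle$, and on a label $y\in V$ we append $|\mathrm{out}_y\rangle$. These states have $O(\ell^2)$ bits, so this takes $O(\ell)$ epochs. Reordering the registers by Lemma 1(a) gives the claim, with $|\Gamma_x\rangle=|\mathrm{out}_x\rangle|\chi\rangle$. ∎

#### C. Iteration

**Proposition 1.** *Under the assumptions of this section, the agent obtains $x$ with certainty in $O(\sqrt n\log n)$ epochs.*

*Proof.* We iterate Lemma 3 from $(\alpha,\beta)=(1,0)$, discarding $|\Gamma_x\rangle$ each time. The sequence of amplitudes depends only on $n$, so it is known in advance. After the first round $\beta=\sqrt{q_1}>n^{-1/2}$, and $\beta$ never decreases.

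Consider a later round. If $\Delta=\alpha$, then $\alpha'=0$ and we are done. Otherwise write $\alpha=\cos\theta$ and $\alpha'=\cos(\theta+\tau)$, with $0\le\theta\le\theta+\tau\le\pi/2$. Then
$$\frac{\beta}{2\sqrt n}\le\alpha-\alpha'\le\tau\sin(\theta+\tau)\le\tau(\beta+\tau).$$
If $\tau\le\beta$, this gives $\tau\ge1/(4\sqrt n)$. If $\tau>\beta$, the same bound holds because $\beta>n^{-1/2}$. Hence there are at most $2\pi\sqrt n+2$ rounds. ∎

*Proof of Theorem 1.* Let $n$ be the least power of two with $n\ge\max\{N,4\}$. The agent first plays $\lceil\sqrt n\rceil\le N$ fixed sequences. If one is rewarded, it is done. Otherwise these sequences form $D$, and we apply Proposition 1 to a list of all of $X$, padded with $\mathbf d$. ∎

### III. Simulation of arbitrary oracle algorithms

We first remove the uniqueness assumption, using the isolation idea of Valiant and Vazirani [20].

**Lemma 4.** *Let $\mu$ be a distribution on $X$ known to both parties, and let $0<\delta\le1$. There is a protocol of $O(\delta^{-1/2}\log(2/\delta))$ epochs which finds a rewarded sequence with probability at least $1/8$ whenever $\mu(\Lambda^{-1}(1))\ge\delta$.*

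*Proof.* The agent plays $\min\{N,\lceil\delta^{-1/2}\rceil\}$ fixed sequences. It stops if one is rewarded or if $X$ is exhausted. Otherwise these sequences form $D$.

Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge2N/\delta$. Fix $\sigma:\mathbb F\to X$ with $|\sigma^{-1}(\mathbf a)|\ge\lfloor|\mathbb F|\mu(\mathbf a)\rfloor$ for all $\mathbf a$. The fraction $\rho$ of $\mathbb F$ mapped to rewarded sequences is at least $\delta-N/|\mathbb F|\ge\delta/2$.

The agent draws $c,c'\in\mathbb F$ uniformly and announces them, which takes $O(\log(2/\delta))$ epochs. For each power of two $n\le1/\delta$, the parties form the list $\sigma(cz+c')$, with $z$ running over $n$ fixed distinct field elements. They run Proposition 1 on fresh registers, and the agent verifies the outcome in one more epoch. For $n\le2$ it simply plays the list. If the uniqueness assumption fails, the run still takes the same number of epochs. Summing over $n$ gives the stated cost.

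The elements $cz+c'$ are uniform and pairwise independent. Hence exactly one entry is rewarded with probability at least $n\rho\,(1-(n-1)\rho)$. If $\rho\ge1/4$, take $n=1$. Otherwise some power of two satisfies $1/4\le n\rho<1/2$, and then $n<1/\delta$. In both cases the probability is at least $1/8$. ∎

*Proof of Theorem 2.* We may assume $Q\le N$, since otherwise the agent can read all of $\Lambda$. The agent first plays a fixed sequence, and both parties record its reward $r_0$. Put $Y=\{\mathbf a:\Lambda(\mathbf a)\ne r_0\}$.

*Finding both rewards.* Let $\mu_i$ be the distribution of the $i$-th query when the algorithm runs on the constant function $r_0$, and let $\mu=Q^{-1}\sum_i\mu_i$. By the hybrid argument [18], the final states for $\Lambda$ and for the constant function differ in norm by at most

$$2\sum_i\sqrt{\mu_i(Y)}\le2Q\sqrt{\mu(Y)} .\tag{3}$$

Set $\delta=(\varepsilon/4Q)^2$. We apply Lemma 4 to $\Lambda\oplus r_0$, exchanging the two reward values if necessary, and repeat it $O(\log(2/\varepsilon))$ times. This takes $O(Q\log 2Q)$ epochs. If $\mu(Y)\ge\delta$, an element of $Y$ is found except with probability $\varepsilon/2$.

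If none is found, the agent runs the algorithm internally on the constant function. Otherwise it announces sequences $\mathbf b_0,\mathbf b_1$ with $\Lambda(\mathbf b_r)=r$, and continues as follows.

*Signalling back.* To receive a bit $h$ from the environment, the agent prepares a qubit $|+\rangle$, plays $\mathbf b_0$ or $\mathbf b_1$ according to its value, and erases the reward. The environment applies $W_r|h,\mathbf b_r\rangle=(-1)^{rh}|h\rangle$. The qubit becomes $|+\rangle$ or $|-\rangle$ according to $h$.

*Calling the oracle.* Holding $|z,\mathbf a\rangle$, the agent plays $\mathbf a'=\mathbf a$ if $z=1$, and $\mathbf a'=\mathbf b_0$ otherwise. The reward is $z\Lambda(\mathbf a)$. The environment measures its record in the Fourier basis of $X\cong\mathbb Z_N$, and signals the outcome in $\lceil\log N\rceil$ epochs. This measurement leaves a phase determined by the outcome and by $\mathbf a'$, which the agent removes.

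The agent also measures the reward qubit in the Hadamard basis. The outcome $h\in\{0,1\}$ is uniform, and the overall effect is $O_\Lambda^{\,h}$. The attempt is repeated until $h=1$. By Markov's inequality, $\lceil4Q/\varepsilon\rceil$ attempts yield all $Q$ calls except with probability $\varepsilon/2$.

The total cost is $O(Q\log N)$. If $\mu(Y)\ge\delta$, the two failure probabilities add up to at most $\varepsilon$. If $\mu(Y)<\delta$, the error is at most $\varepsilon/2$ whether or not an element of $Y$ was found, by Eq. (3) in the latter case.

*Optimality.* Let $N$ and $Q\le\sqrt N$ be powers of two. Split $X$ into $Q$ copies of $\mathbb F_2^{\log(N/Q)}$, and let $\Lambda$ be a uniformly random linear function on each. With $Q$ oracle calls one learns all $B=Q\log(N/Q)$ bits of $\Lambda$ [21].

Nayak and Salzman [22] showed that a party conveying $B$ uniform bits with success probability $p$ must send at least $\frac12(B-\log\frac1p)$ qubits, regardless of prior entanglement and of communication in the other direction. A blind environment sends one qubit per epoch. Success probability $1/2$ therefore needs at least $\frac14Q\log N-\frac12$ epochs. ∎

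### IV. Realizations with limited memory

A realization has span $k$ if the epochs are grouped into consecutive windows of length $k$, and the isometries of each window act trivially on the registers filled in earlier windows. Our lower bounds charge the progress of the agent to an irreversible loss, as was done for faulty oracles in [11,13]. Here the loss is measured by operators on the memory of the environment.

We purify the agent, include any tester in it, and fix $x\in X$. Let $P=|x\rangle\langle x|$ act on the record. Let $\phi_t$ and $\psi_t$ be the joint states in epoch $t$ just before the last percept is written, for $\Lambda=0$ and for the single-win function with winner $x$, respectively. The last step of the epoch maps

$$\phi_t\mapsto\eta_t,\qquad(1-P)\psi_t\mapsto\xi_t,\qquad P\psi_t\mapsto\zeta_t .$$

The first two images arise from the same isometry and have reward 0, while $\zeta_t$ has reward 1. All other steps are the same isometries in both cases, and they do not act on the memory $\mathcal H_t$.

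A *filter* consists of $C_0=1$ and operators $0\le C_t\le\tilde C_t\le1$ on $\mathcal H_t$ such that $(W^t_{s,0})^\dagger\tilde C_tW^t_{s,0}=C_{t-1}\otimes1$ for all $s$. Writing $F_t=\tilde C_t-C_t$, we define the nonnegative numbers

$$m_t=\langle\psi_t|C_{t-1}|\psi_t\rangle,\qquad c_t=\langle\zeta_t|C_t|\zeta_t\rangle,\qquad g_t=\langle\eta_t|F_t|\eta_t\rangle,$$
$$d_t=\langle\psi_t|C_{t-1}\otimes P|\psi_t\rangle,\qquad e_t=\langle\xi_t|F_t|\xi_t\rangle .$$

**Lemma 5.** *Every filter satisfies $m_1=1$ and $m_{t+1}=m_t-d_t-e_t+c_t$. If the agent wins in $T$ epochs, then for every $\gamma>0$,*

$$\frac1{12}\le\sum_{t=1}^T\Big(\frac{\|P\phi_t\|^2}{\gamma}+g_t\Big)\cdot\sum_{t=1}^T(\gamma d_t+e_t).\tag{4}$$

*Proof.* Since $\xi_t$ and $\zeta_t$ have different rewards, $m_{t+1}=\langle\xi_t|C_t|\xi_t\rangle+c_t$. The filter condition gives $\langle\xi_t|\tilde C_t|\xi_t\rangle=m_t-d_t$, and the recursion follows.

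In the same way, $o_t=\langle\phi_t|C_{t-1}|\psi_t\rangle$ satisfies $o_1=1$ and

$$o_{t+1}=\langle\eta_t|C_t|\xi_t\rangle=o_t-\langle\phi_t|C_{t-1}\otimes P|\psi_t\rangle-\langle\eta_t|F_t|\xi_t\rangle .$$

If the agent wins, then $|o_{T+1}|\le\|\xi_T\|\le2^{-1/2}$, so $|1-o_{T+1}|^2>1/12$. We sum the last display over $t$ and apply the Cauchy–Schwarz inequality to the positive operators $C_{t-1}\otimes P\le P$ and $F_t$. This gives Eq. (4). ∎

Below, $R_t$ denotes the projector $W^t_{s(x),1}(1\otimes P)(W^t_{s(x),1})^\dagger$, regarded as an operator on the registers of the current window. For each $s$, these projectors are mutually orthogonal as $x$ ranges over the sequences with $s(x)=s$. Also, $R_t\zeta_t=\zeta_t$, and the states $\phi_t,\eta_t$ do not depend on $x$.

*Proof of Theorem 3(a).* Put $L=(\sum_sN_s^2)^{1/2}$ and $\gamma=N_{s(x)}/L\le1$. Each epoch fills a new register, so

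$$\tilde C_t=C_{t-1}\otimes1,\qquad C_t=C_{t-1}\otimes(1-\gamma R_t)$$

is a filter. It has $c_t=(1-\gamma)d_t$, so the second sum in Eq. (4) equals $m_1-m_{T+1}\le1$. It also has $g_t\le\gamma\|R_t\eta_t\|^2$. We average Eq. (4) over $x$ with the probabilities $N_{s(x)}/L^2$, and obtain

$$\frac1{12}\le\sum_t\Big(\frac1L\sum_x\|P\phi_t\|^2+\sum_s\frac{N_s^2}{L^3}\sum_{x:\,s(x)=s}\|R_t\eta_t\|^2\Big)\le\frac{2T}{L}.$$

Finally, $L\ge N/\sqrt{|\mathcal S|}$ by the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3(b).* We drop the index $s$. Consider a window $t_0<t\le t_1$, with $t_1-t_0\le k$. On its registers define

$$S_{t_0}=0,\qquad S_t=W_0^t(S_{t-1}\otimes1)(W_0^t)^\dagger+R_t,$$
$$C_t=C_{t_0}\otimes(1+2kS_t)^{-1},\qquad\tilde C_t=C_{t_0}\otimes\big(1+2k(S_t-R_t)\big)^{-1}.$$

This is a filter, because $W_0^t$ is an isometry and inversion reverses the operator order.

We first bound the second sum in Eq. (4), for $\gamma=1$. Let $K$ be the sum of $d_t+e_t$ over the window. The operator $C_{t_0}$ acts on discarded registers, so its expectation in $\xi_t+\zeta_t$ equals $\bar m:=m_{t_0+1}$ throughout the window. From $S_t\ge R_t$ we get $\langle\zeta_t|C_{t_0}|\zeta_t\rangle\ge(1+2k)c_t$. Hence

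$$m_{t+1}\le\langle\xi_t|C_{t_0}|\xi_t\rangle+c_t=\bar m-\langle\zeta_t|C_{t_0}|\zeta_t\rangle+c_t\le\bar m-2kc_t .$$

The recursion of Lemma 5 gives $m_{t+1}\ge\bar m-K$, so $c_t\le K/(2k)$. The $c_t$ of the window thus add up to at most $K/2$, and $m_t$ falls by at least $K/2$ across the window. Summing over the windows yields $\sum_t(d_t+e_t)\le2$.

For the first sum, the filter condition gives $\langle\eta_t|\tilde C_t|\eta_t\rangle=\langle\phi_t|C_{t-1}|\phi_t\rangle$, so the $g_t$ telescope:

$$\sum_{t_0<t\le t_1}g_t=\big\langle\eta_{t_1}\big|C_{t_0}\otimes\big(1-(1+2kS_{t_1})^{-1}\big)\big|\eta_{t_1}\big\rangle\le2k\langle\eta_{t_1}|S_{t_1}|\eta_{t_1}\rangle=2k\sum_{t_0<t\le t_1}\|R_t\eta_t\|^2 .$$

Averaging Eq. (4) uniformly over $x$ now gives $1/12\le2(1+2k)T/N$. Therefore $T\ge N/(72k)$.

For the upper bound, classical search suffices when $k$ is below a constant. Otherwise choose a power of two $n=\Theta(k^2/\log^2k)$, with $4\le n\le N$, such that Proposition 1 and one verification fit into a window. The agent first tests a fixed set $D$ of $\lceil\sqrt n\rceil$ sequences. If none is rewarded, we cover $X$ by $\lceil N/n\rceil$ lists padded with $\mathbf d$, and search one list per window. The list containing $x$ yields it with certainty. The total is $O(kN/n)=O(N\log^2k/k)$ epochs. ∎

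## References

[1] V. Dunjko, J. M. Taylor, and H. J. Briegel, Quantum-enhanced machine learning, Phys. Rev. Lett. **117**, 130501 (2016); arXiv:1610.08251.

[2] V. Dunjko, J. M. Taylor, and H. J. Briegel, Framework for learning agents in quantum environments, arXiv:1507.08482.

[3] L. K. Grover, A fast quantum mechanical algorithm for database search, STOC 1996.

[4] V. Dunjko, J. M. Taylor, and H. J. Briegel, Advances in quantum reinforcement learning, IEEE SMC 2017; arXiv:1811.08676.

[5] V. Dunjko, Y.-K. Liu, X. Wu, and J. M. Taylor, Exponential improvements for quantum-accessible reinforcement learning, arXiv:1710.11160.

[6] A. Hamann and S. Wölk, Performance analysis of a hybrid agent for quantum-accessible reinforcement learning, arXiv:2107.14001.

[7] V. Saggio *et al.*, Experimental quantum speed-up in reinforcement learning agents, Nature **591**, 229 (2021).

[8] J. F. Doriguello, Improved quantum algorithms for reinforcement learning under a generative model, arXiv:2608.02826.

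[9] E. Kashefi, A. Kent, V. Vedral, and K. Banaszek, Comparison of quantum oracles, Phys. Rev. A **65**, 050304 (2002).

[10] B. Holman, R. Ramachandran, and J. Yirka, Quantum search with in-place queries, arXiv:2504.03620.

[11] O. Regev and L. Schiff, Impossibility of a quantum speed-up with a faulty oracle, arXiv:1202.1027.

[12] A. Rosmanis, Quantum search with noisy oracle, arXiv:2309.14944.

[13] S. Buchholz, J. M. Kübler, and B. Schölkopf, Multi-armed bandits and quantum channel oracles, arXiv:2301.08544.

[14] H. Buhrman, R. Cleve, and A. Wigderson, Quantum vs. classical communication and computation, STOC 1998.

[15] S. Aaronson and A. Ambainis, Quantum search of spatial regions, Theory of Computing **1**, 47 (2005).

[16] K. Korzekwa, S. Czachórski, Z. Puchała, and K. Życzkowski, Coherifying quantum channels, New J. Phys. **20**, 043028 (2018).

[17] Z. Puchała, K. Korzekwa, R. Salazar, P. Horodecki, and K. Życzkowski, Dephasing superchannels, arXiv:2107.06585.

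[18] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. **26**, 1510 (1997).

[19] A. W. Harrow, Coherent communication of classical messages, Phys. Rev. Lett. **92**, 097902 (2004).

[20] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, Theor. Comput. Sci. **47**, 85 (1986).

[21] E. Bernstein and U. Vazirani, Quantum complexity theory, SIAM J. Comput. **26**, 1411 (1997).

[22] A. Nayak and J. Salzman, Limits on the ability of quantum states to convey classical messages, J. ACM **53**, 184 (2006).
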